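\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\decision}[3]{\begin{center}
\begin{tabular}{p{0.15\linewidth}p{0.77\linewidth}}
\multicolumn{2}{l}{#1}\\
\textsc{Instance:}&#2\\
\textsc{Question:}&#3
\end{tabular}\end{center}}

\title{$p$-median location interdiction\\ on graphs with one cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interdictor deletes at most $B$ edges of a graph with unit lengths, after which a locator places $p$ medians. The interdictor maximizes the locator's optimal value. For $p=B+1$, Lei\ss, Heller, Sch\"afer, Streicher and Ruzika solved this problem on paths, and on trees if $B=1$. They asked about larger budgets and further graph classes.

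We show that the problem with $p=B+1$, where $B$ is part of the input, is $\NP$-complete on graphs obtained from a tree by adding a single edge. Without that edge it is polynomial, so one cycle is the exact threshold. The same construction gives $\NP$-completeness on trees with unit lengths and $p=B+2$. Neither case has a fully polynomial time approximation scheme unless $\mathsf P=\NP$.
\end{abstract}

\section{Introduction}

The $p$-median problem asks for $p$ vertices of a network that minimize the total distance from all vertices to their closest chosen vertex. It is $\NP$-hard in general, but polynomial on trees \cite{KH,Tamir}, where a single median can even be found in linear time \cite{Goldman}. Adding one edge to a tree causes no difficulty. Some edge of the resulting cycle is unused in an optimal solution, and all candidates for this edge can be tried.

Interdiction measures how vulnerable such a system is. An opponent removes parts of the network within a budget, in order to make the best remaining solution as bad as possible. For edge deletion in general graphs, Bazgan, Toubaline and Vanderpooten \cite{BTV} proved hardness results for median and center objectives. Fr\"ohlich \cite{Fr} showed that median interdiction is $\Sigma_2^p$-complete (cf.\ \cite{LHSSR}). Trees can be much easier. For example, the number of customers separated from given facilities by a bounded number of deletions can be maximized in polynomial time \cite{FR}.

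The work closest to ours is by Lei\ss, Heller, Sch\"afer, Streicher and Ruzika \cite{LHSSR}; see also the thesis \cite{Leiss}. They prove that median interdiction is $\NP$-complete on trees. Their reduction uses the numbers of a knapsack instance as lengths and as interdiction costs, so it gives weak hardness only. They then turn to unit interdiction costs and $p=B+1$, where $B$ is the budget. For unit lengths, they show that cutting off suitable leaves is optimal on paths for every $B$, and on trees for $B=1$. As further directions, they name multiple deletions on trees and other graph classes, such as series-parallel graphs. We know of no other published hardness result for this problem on trees or on graphs close to trees.

\paragraph{Our contribution}
We keep all three restrictions of the positive results in \cite{LHSSR}: unit lengths, unit interdiction costs and $p=B+1$. Our main result, Theorem~\ref{thm:main}, states that the problem with variable $B$ is then $\NP$-complete on connected graphs with exactly one cycle. Unless $\mathsf P=\NP$, there is thus no polynomial algorithm for cacti, for outerplanar graphs, or for series-parallel graphs in the sense of graphs without a $K_4$ minor. The cycle cannot be dispensed with, since a routine dynamic program handles trees.

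We also obtain $\NP$-completeness on trees with unit lengths, unit interdiction costs and $p=B+2$ (Theorem~\ref{thm:tree}). This removes all weights from the hardness theorem of \cite{LHSSR}. Both of our theorems exclude pseudo-polynomial algorithms and fully polynomial time approximation schemes, unless $\mathsf P=\NP$.

The proof has two parts. First, we build a weighted path with many optimal $2$-medians. Removing customers so that these solutions are tied amounts to a flow problem that encodes \textsc{3-Partition}. Second, we simulate this path by a graph without weights. Here two facilities share a component only if the interdictor spends a deletion on opening the cycle, which hands the locator a spare facility. We choose the length of the cycle so that this is nevertheless the only way to reach the target value.

Two classical ideas enter the first part. Equation~\eqref{eq:dup} below is the duplication formula of the cotangent, familiar from the Herglotz trick \cite{AZ}; we use a piecewise linear function that satisfies it on an interval. The flow is routed by shifting binary words, as in de Bruijn graphs \cite{dB}.

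\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:path} constructs the weighted path. Section~\ref{sec:cycle} proves the main theorem, and Section~\ref{sec:tree} treats trees. Section~\ref{sec:concl} lists remaining questions.

\section{Preliminaries and problem formulation}\label{sec:prelim}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. Every edge has length one and interdiction cost one. A \emph{strategy} is a set $\gamma\subseteq E$ with $|\gamma|\le B$, and $G(\gamma)=(V,E\setminus\gamma)$. The value of $\gamma$ is
\[
\val(\gamma)=\min_{X\subseteq V,\ |X|=p}\ \sum_{v\in V}d_{G(\gamma)}(v,X).
\]
The distance between different components is infinite, so each component needs a facility.

\decision{Unit $p$-median location interdiction}{A connected graph $G$ and integers $B\le |E|$, $p\le n$ and $K$.}{Is there a strategy $\gamma$ with $\val(\gamma)\ge K$?}

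Further deletions never decrease the value, so we may assume $|\gamma|=B$. Further facilities never increase a distance, so every set of at most $p$ vertices gives an upper bound on $\val(\gamma)$. A connected graph with exactly one cycle is called \emph{unicyclic}.

\begin{observation}\label{obs:np}
On trees and on unicyclic graphs, the problem belongs to $\NP$.
\end{observation}

\begin{proof}
If $G(\gamma)$ is a forest, solve the median problem in each component for each number of facilities \cite{KH}, and distribute the $p$ facilities by dynamic programming. If $G(\gamma)$ contains the cycle, every shortest path forest omits one of its edges. Hence $\val(\gamma)$ is the smallest $p$-median value of a forest $G(\gamma)-e$, where $e$ ranges over the cycle.
\end{proof}

We reduce from the following problem, which is $\NP$-complete even if all numbers are written in unary \cite{GJ}.

\decision{\textsc{3-Partition}}{Positive integers $U$ and $\sigma_1,\dots,\sigma_N$ with $N=3k$, $U/4<\sigma_i<U/2$ and $\sum_i\sigma_i=kU$.}{Can the $N$ items be divided into $k$ groups, each of total size $U$?}

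For a finite set $X\subset\mathbb R$ and a finitely supported function $w\colon\Z\to\Z$, we write
\[
\dist(t,X)=\min_{x\in X}|t-x|,\qquad c_w(X)=\sum_t w(t)\dist(t,X).
\]

\section{Removing customers from a path}\label{sec:path}

\subsection{A distribution with many optimal 2-medians}

Define a continuous, strictly increasing function $Q\colon[0,1]\to[-2,2]$ by $Q(1-u)=-Q(u)$ and
\[
Q(u)=\begin{cases}
11u-2, & 0\le u\le 1/8,\\
3u-1, & 1/8\le u\le 1/4,\\
u-1/2, & 1/4\le u\le 1/2.
\end{cases}
\]
We regard $Q(u)$ as the position of customer $u$. Facilities at $x_1\le x_2$ then have the cost
\[
C(x_1,x_2)=\int_0^1\dist\bigl(Q(u),\{x_1,x_2\}\bigr)\,du .
\]

\begin{lemma}\label{lem:flat}
We have $C(0,0)=1/2$. The minimum of $C$ is $3/8$, and it is attained exactly at the pairs $\bigl(Q(\frac a2),Q(\frac{1+a}2)\bigr)$ with $a\in[\frac18,\frac78]$. For these values of $a$,
\begin{equation}\label{eq:dup}
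Q\Bigl(\frac a2\Bigr)+Q\Bigl(\frac{1+a}2\Bigr)=2Q(a).
\end{equation}
\end{lemma}

\begin{proof}
Integration gives $C(0,0)=2\bigl(\frac{21}{128}+\frac7{128}+\frac4{128}\bigr)=\frac12$. Let
\[
C_a(x_1,x_2)=\int_0^a|Q(u)-x_1|\,du+\int_a^1|Q(u)-x_2|\,du,
\]
so that $C=\min_{a\in[0,1]}C_a$. The function $C_a$ is minimized by the two medians $Q(\frac a2)$ and $Q(\frac{1+a}2)$, and this minimizer is unique if $0<a<1$. With an antiderivative $I$ of $Q$, the minimum equals
\[
\varphi(a)=I(0)+I(1)+2I(a)-2I\Bigl(\frac a2\Bigr)-2I\Bigl(\frac{1+a}2\Bigr).
\]
Thus $\varphi'(a)=2Q(a)-Q(\frac a2)-Q(\frac{1+a}2)$. For $a\le\frac12$ we have $Q(\frac{1+a}2)=\frac a2$. Substitution gives $\varphi'(a)=16a-2$ on $[0,\frac18]$ and $\varphi'(a)=0$ on $[\frac18,\frac12]$. Moreover, $\varphi(0)=\frac12$ and $\varphi(1-a)=\varphi(a)$. Hence $\varphi$ equals $\frac38$ on $[\frac18,\frac78]$ and is larger elsewhere. All claims follow.
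\end{proof}

\subsection{Encoding a partition}\label{sub:encode}

Fix an instance of \textsc{3-Partition}, and let $\lambda=\lceil\log_2N\rceil\ge2$. Choose distinct binary words $\pi_1,\dots,\pi_N$, each a concatenation of $\lambda$ blocks from $\{00101,01001\}$. For $i\le N$ and $j\le k$, form the word
\[
u_{ij}=11\,\pi_i\,\pi_j
\]
of length $L=10\lambda+2$. Let $\W$ consist of these words and all their suffixes of length greater than $5\lambda$. Let $\W^+=\W\cup\{\pi_1,\dots,\pi_k\}$.

We identify a word $u$ with the binary fraction $0.u$. All our words end with $1$, so different words give different numbers. Deleting the first letter is the map $\tau(u)=2u\bmod 1$. A concatenation of blocks starts with $0$ and contains neither $11$ nor $000$. Therefore $\W^+\subset(\frac18,\frac78)$, and only the words $u_{ij}$ start with $11$.

\paragraph{The network}
The nodes are the classes of a partition of $\W^+$. \emph{Source} $i$ is the class $\{u_{i1},\dots,u_{ik}\}$. Every other word forms a class by itself, and $\{\pi_j\}$ is \emph{sink} $j$. Source $i$ consists of all words with prefix $11\pi_i$, so each class is consecutive in the increasing order of $\W^+$.

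Each $u\in\W$ is an arc from the class of $u$ to the class of $\tau(u)$. No arc enters a source. The arcs $u_{ij},\tau(u_{ij}),\tau^2(u_{ij}),\dots$ form a path from source $i$ to sink $j$. Let $V_j$ be the set of non-source nodes whose word ends with $\pi_j$. No arc leaves $V_j$, and the arcs entering it are $u_{1j},\dots,u_{Nj}$.

A \emph{transport} is a nonnegative integer flow with net outflow $\sigma_i$ at source $i$, $-U$ at each sink, and $0$ elsewhere. We fix one transport $z^0$ by filling the sinks in turn along the above paths, splitting items where necessary. Each arc leads to only one sink, so $0\le z^0_u\le U$ for all $u$.

\paragraph{The positions}
Let $\beta=|\W|$ and let $q$ be the number of nodes. Put
\[
M=6q\beta U,\quad S=2^{L+2}M,\quad J=\{-2S,\dots,2S\},\quad P(u)=S\,Q(u).
\]
The number $S$ is polynomial in $N$ and $U$, and $S\ge10^5\beta$. If $u$ is a multiple of $2^{-L-2}$, then $P(u)$ is a multiple of $M$.

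For each node, add $2^{-L-1}$ to its largest word. Let $A\subset(\frac18,\frac78)$ be the set of these $q$ numbers. They separate consecutive classes, and the largest one exceeds all words. Define
\[
X_a=\Bigl\{P\Bigl(\frac a2\Bigr),P\Bigl(\frac{1+a}2\Bigr)\Bigr\},\qquad \X=\{X_a: a\in A\}.
\]
By \eqref{eq:dup}, the midpoint of $X_a$ is $P(a)$.

Let $Z_u=\{0,\sigma_i\}$ if $u=u_{ij}$, and $Z_u=\{0,\dots,U\}$ for the other arcs. Put
\[
R=\{P(u)+qz: u\in\W,\ z\in Z_u\}\subset J.
\]
Since $qU<M$, different pairs $(u,z)$ give different positions. Let $y^0\colon J\to\{0,1\}$ be the indicator function of the $\beta$ positions $P(u)+qz^0_u$.

A \emph{removal} is a function $y\colon J\to\Z_{\ge0}$ that vanishes outside $R$ and has sum $\beta$. It is \emph{balanced} if $c_{y^0}(X)-c_y(X)$ has the same value for all $X\in\X$.

\begin{lemma}\label{lem:encode}
A balanced removal exists if and only if the instance of \textsc{3-Partition} has a solution.
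\end{lemma}

\begin{proof}
Let $a\in A$ and $u\in\W$. The function $\dist(\cdot,X_a)$ has its breakpoints at $P(\frac a2)$, $P(a)$ and $P(\frac{1+a}2)$, and its slopes are $-1,1,-1,1$ from left to right. The breakpoints are multiples of $M$. They differ from $P(u)$, because $u$ is a multiple of $2^{-L}$ while $\frac a2$, $a$ and $\frac{1+a}2$ are not. So the function is linear on $[P(u),P(u)+qU]$. Its slope there is
\begin{equation}\label{eq:slope}
s_a(u)=\varepsilon(u)+2\bigl([u<a]-[\tau(u)<a]\bigr),
\end{equation}
where brackets denote indicators and $\varepsilon(u)$ is the sign of $u-\frac12$. Indeed, for $u<\frac12$ the right side equals $1$ if $\frac a2<u<a$, and $-1$ otherwise. For $u>\frac12$ it equals $-1$ if $a<u<\frac{1+a}2$, and $1$ otherwise.

Given a removal $y$, let
\[
n_u=\sum_{z\in Z_u}y(P(u)+qz),\qquad z_u=\sum_{z\in Z_u}z\,y(P(u)+qz).
\]
Then
\begin{equation}\label{eq:split}
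c_{y^0}(X_a)-c_y(X_a)=\sum_u(1-n_u)\dist(P(u),X_a)+q\sum_u(z^0_u-z_u)s_a(u).
\end{equation}
By \eqref{eq:slope}, the second term is a constant plus $2q$ times the net outflow of $z^0-z$ from the nodes below $a$. For the largest $a\in A$ this outflow is zero. Hence the second term is independent of $a$ if and only if $z^0-z$ has net outflow zero at every node, that is, if and only if $z$ is a transport.

Suppose that a partition exists. Send each item along the path to the sink of its group. This gives a transport $z$ with $z_u\in Z_u$ for all $u$. Let $y$ be the indicator function of the positions $P(u)+qz_u$. Then $n_u=1$ for all $u$, so $y$ is balanced by \eqref{eq:split}.

Conversely, let $y$ be balanced. The first term of \eqref{eq:split} is a multiple of $M$. The second has absolute value at most $2q\beta U=M/3$. As their sum is independent of $a$, so is the second term. Thus $z$ is a transport. For each $i$, the numbers $z_{u_{ij}}$ are nonnegative multiples of $\sigma_i$ with sum $\sigma_i$, so exactly one of them is nonzero. Put item $i$ into the corresponding group $j$. The flow entering $V_j$ equals $U$, so every group has size $U$.
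\end{proof}

\subsection{Integer weights}

We now discretize Lemma~\ref{lem:flat} so that only the pairs in $\X$ remain optimal. Let $c^*=\frac{99}4S^2-60$, which is an integer.

\begin{lemma}\label{lem:weights}
One can compute in polynomial time weights $w_0\colon J\to\{1,\dots,86\}$ with sum $66S$ such that
\begin{enumerate}
\item[(a)] $c_{w_0}(X)=c^*$ for $X\in\X$, and $c_{w_0}(X)\ge c^*+1$ for every other pair $X\subset J$;
\item[(b)] $c_{w_0}(\{x\})\ge c_{w_0}(\{0\})=33S^2$ for all $x\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(t)$ equal $66$ for $|t|<S/4$, $22$ for $S/4<|t|<5S/8$, $6$ for $5S/8<|t|<2S$, and $0$ for $|t|>2S$. The substitution $t=P(u)$ gives $f(t)\,dt=66S\,du$. Hence
\begin{equation}\label{eq:integral}
\int f(t)\dist(t,\{x_1,x_2\})\,dt=66S^2\,C(x_1/S,x_2/S).
\end{equation}
For $t\in J$, let $\tilde w(t)=\frac12\bigl(f(t-\frac12)+f(t+\frac12)\bigr)$. These weights are integers with sum $66S$. They equal $3$ at the ends of $J$ and lie between $6$ and $66$ elsewhere.

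For $x_1\le x_2$ in $J$, the sum $c_{\tilde w}(\{x_1,x_2\})$ is the trapezoidal rule for \eqref{eq:integral}. It is exact if $x_1+x_2$ is even. Otherwise, the only error occurs on the unit interval around the midpoint, and the sum falls short of the integral by at most $66/4<17$.

Call the points of the pairs in $\X$ \emph{marked}. They are multiples of $M\ge6$ in the interior of $J$. For each marked point $x$, move five units of weight from each of $x-2$, $x-1$, $x+1$, $x+2$ to $x$. This defines $w_0$, with values between $1$ and $86$.

For real $x$, let $\Delta(x)=c_{\tilde w}(\{x\})-c_{w_0}(\{x\})$. Convexity of the absolute value gives $\Delta\ge0$. By direct computation, $\Delta$ equals $30$ at marked points, $10$ at their neighbors, and $0$ at all other integers. With $m=(x_1+x_2)/2$ we have
\[
\dist(t,\{x_1,x_2\})=|t-x_1|+|t-x_2|-|t-m|-\tfrac12(x_2-x_1).
\]
Since the total weight is unchanged, it follows that
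\[
c_{w_0}(\{x_1,x_2\})=c_{\tilde w}(\{x_1,x_2\})-\Delta(x_1)-\Delta(x_2)+\Delta(m).
\]

By Lemma~\ref{lem:flat}, the minimum of \eqref{eq:integral} is $\frac{99}4S^2$. If $x_1$ or $x_2$ is unmarked, the cost is therefore at least $\frac{99}4S^2-17-40>c^*$. If both are marked, then $x_1+x_2$ is even and the cost is at least $c^*$. Equality requires $\{x_1,x_2\}=\{P(\frac a2),P(\frac{1+a}2)\}$ for some $a$. Then $a\in A$, because $P(\frac a2)$ is a negative marked point.

Marked points are images under $P$ of odd multiples of $2^{-L-2}$. So $0=P(\frac12)$ and the midpoints $P(a)$, $a\in A$, are unmarked multiples of $M$, and $\Delta$ vanishes there. Thus each $X_a$ has cost $c^*$, and integrality gives (a).

Also, $c_{w_0}(\{0\})=66S^2C(0,0)=33S^2$. By symmetry and convexity, every integer $x\ne0$ satisfies $c_{\tilde w}(\{x\})\ge33S^2+\tilde w(0)=33S^2+66$. As $\Delta(x)\le30$, this proves (b).
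\end{proof}

\section{Interdicting a graph with one cycle}\label{sec:cycle}

On a tree with $B=1$ and $p=2$, some optimal strategy cuts off a leaf \cite{LHSSR}. With one cycle, it can be strictly better to disconnect nothing.

\begin{example}
Attach two paths with two edges each to the same vertex $v$ of a triangle, and let $B=1$ and $p=2$. Deleting a triangle edge at $v$ has value $7$. Deleting any other edge has value $6$.
\end{example}

The following theorem exploits this effect on a larger scale.

\begin{theorem}\label{thm:main}
Unit $p$-median location interdiction with $p=B+1$, where $B$ is part of the input, is $\NP$-complete on unicyclic graphs.
\end{theorem}

\subsection{The construction}

We keep the notation of Section~\ref{sec:path}. Let $\bar d(t)\in[0,4S]$ be the average of $\dist(t,X)$ over the $q$ pairs $X\in\X$. All marked points are multiples of $q$. Hence $\bar d(t)$ is an integer whenever $q$ divides $t$, in particular on $R$ and on the support of $y^0$. Put
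\[
D=600\beta S,\qquad
h_t=\begin{cases}D-\bar d(t),&t\in R,\\ D+1,&t\in J\setminus R.\end{cases}
\]

The \emph{spine} is the path on $J$ in which consecutive integers are adjacent. At each $t\in J$, attach a path with $h_t$ edges. We call it a \emph{stem}, and its far end the \emph{head} at $t$. The spine and the stems form the \emph{skeleton}. We will use two properties.
\begin{enumerate}
\item[(H1)] The distance between any head and any spine vertex is at least $D-4S$ and at most $D+1+4S\le1.01D$.
\item[(H2)] Averaged over $X\in\X$, the distance from the head at $t$ to $X$ equals $D$ if $t\in R$, and is at least $D+1$ otherwise.
\end{enumerate}
Let $\nu$ be the number of skeleton vertices, and define
\[
\Omega=\nu^2,\qquad w=\Omega w_0+y^0,\qquad \Lambda=\Omega(33S^2-c^*),\qquad \rho=3\Lambda-\tfrac52D.
\]
Then $\rho$ is a multiple of $3$, and
\begin{equation}\label{eq:sizes}
\nu\ge2D,\qquad \rho\ge24\,\Omega S^2\ge24\nu^2,\qquad \Lambda=\tfrac13\rho+\tfrac56D.
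\end{equation}

At the head at $t$, attach $w(t)$ paths with $\rho$ edges each. These paths are the \emph{legs}, and together they form the \emph{bunch} at $t$. The head is not counted as a leg vertex. Each bunch has between $\Omega$ and $87\Omega$ legs, and there are $W=66S\Omega+\beta$ legs in total. Call the resulting tree $T$.

Finally, obtain $G$ by attaching a cycle with
\[
g=\tfrac43\rho
\]
edges, which shares only the spine vertex $0$ with $T$; see Figure~\ref{fig:G}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.5pt}]
\draw (-4,0)--(4,0);
\foreach \x in {-4,-2,0,2,4}{
  \node[v] at (\x,0){};
  \draw (\x,0)--(\x,-.9);
  \node[v] at (\x,-.9){};
  \foreach \s in {-.6,-.2,.2,.6}{\draw (\x,-.9)--++(\s,-1.8);}
}
\draw[red,thick] (0,.55) circle (.55);
\node[right] at (.6,.8){\small cycle of length $4\rho/3$};
\node[right] at (4.7,0){\small spine};
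\node[right] at (4.7,-.9){\small heads};
\node[right] at (4.7,-2){\small legs of length $\rho$};
\end{tikzpicture}
\caption{The graph $G$, not to scale. The black part is the tree $T$.}\label{fig:G}
\end{figure}

For weights $w'$ on $J$ and a nonempty set $X\subseteq J$, let
\[
\Phi_{w'}(X)=\sum_tw'(t)h_t+c_{w'}(X).
\]
This is the weighted sum of the distances from the heads to $X$. Let $\bar\Phi$ be the average of $\Phi_w$ over $\X$. It equals $\sum_tw(t)h_t+\Omega c^*+\sum_ty^0(t)\bar d(t)$ and is thus an integer. For every removal $y$,
\begin{equation}\label{eq:phi}
\Phi_{w-y}(X)=\sum_t(w(t)-y(t))h_t+\Omega c_{w_0}(X)+\bigl(c_{y^0}(X)-c_y(X)\bigr).
\end{equation}
By (H2), the average of $\Phi_{w-y}$ over $\X$ is $\bar\Phi-\beta D$. Together with Lemma~\ref{lem:weights}(a), this shows that
\begin{equation}\label{eq:balanced}
y\text{ is balanced}\iff\Phi_{w-y}(X)=\bar\Phi-\beta D\ \text{ for all }X\in\X.
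\end{equation}

With $\kappa=\rho(\rho+1)/2$, the instance is completed by
\[
B=\beta\rho+g,\qquad p=B+1,\qquad K=\rho(\bar\Phi-\beta D)+(W-\beta)\kappa.
\]
All parameters are polynomial in $S$, so the construction takes polynomial time.

\subsection{From a removal to a strategy}

\begin{lemma}\label{lem:yes}
If a balanced removal exists, then some strategy that deletes all cycle edges has value at least $K$.
\end{lemma}

\begin{proof}
Let $y$ be balanced. Delete all cycle edges and, for each $t$, all edges of $y(t)$ legs at $t$. This uses $B$ deletions and isolates $B-1$ vertices. Exactly two facilities are left for the remaining tree $T^*$, which has $w(t)-y(t)\ge2$ legs at each $t$. We show that the leg vertices of $T^*$ alone contribute at least $K$.

Serving these vertices from a set $X$ of spine vertices costs $\rho\Phi_{w-y}(X)+(W-\beta)\kappa$. For $X\in\X$, this equals $K$ by \eqref{eq:balanced}. The last term of \eqref{eq:phi} has absolute value at most $4\beta S$. By Lemma~\ref{lem:weights}, every other pair of spine vertices therefore costs at least $K+\rho(\Omega-8\beta S)\ge K$. Likewise, a single spine vertex costs at least
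\begin{equation}\label{eq:single}
K+\rho(\Lambda-8\beta S)\ \ge\ K+\tfrac13\rho^2+0.8\rho D.
\end{equation}

Now let $x_1,x_2$ be any two vertices of $T^*$. Deleting a middle edge $e$ of the path between them gives subtrees $T_1\ni x_1$ and $T_2\ni x_2$ such that $x_i$ is a closest facility for all of $T_i$. We keep this assignment fixed.

If $T_i$ has at least $174\Omega\rho$ leg vertices, then no bunch contains more than half of them. In that case, moving $x_i$ to its closest spine vertex does not increase their total distance. We may assume that $T_1$ has at least half of the $66S\Omega\rho$ leg vertices, and hence that $x_1$ lies on the spine. There are three cases.

\begin{description}
\item[Case 1:] $T_2$ has at least $174\Omega\rho$ leg vertices. Then $x_2$ can be moved to the spine as well, and the cost is at least $K$.

\item[Case 2:] $T_2$ has fewer leg vertices, and $e$ lies in the skeleton. Then $T_2$ contains at least two complete legs. If $x_2$ lies in a leg, it can thus be moved to the head without increasing the cost. Once $x_2$ lies in the skeleton, each leg vertex saves at most $2D$ by using $x_2$ instead of $x_1$, by (H1). The total saving is at most
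\[
348\,\Omega D\rho\le8\,\Omega S^2\rho\le\tfrac13\rho^2,
\]
where we used $S\ge10^5\beta$ and \eqref{eq:sizes}. By \eqref{eq:single}, the cost is at least $K$.

\item[Case 3:] $e$ lies in a leg. Then $T_2$ consists of the last $r\ge1$ vertices of this leg. Serving them from $x_1$ costs at most $r(1.01D+\rho)-r(r-1)/2$. Serving them from $x_2$ costs at least $(r^2-1)/4$. The saving is at most
\[
r(\rho+1.1D)-\tfrac34r^2\le\tfrac13(\rho+1.1D)^2\le\tfrac13\rho^2+0.8\rho D,
\]
since $\rho\ge7D$. Again \eqref{eq:single} shows that the cost is at least $K$.\qedhere
\end{description}
\end{proof}

\subsection{From a strategy to a removal}

Fix a strategy $\gamma$ with $|\gamma|=B$. Let $i\in\{0,\dots,g\}$ be the number of cycle edges that it leaves in place. Then $\gamma$ deletes exactly $\beta\rho+i$ edges of $T$.

Let $X\in\X$ or $X=\{0\}$. The positions in $X$ are even, so the two ends of an edge of $T$ have different distances to $X$ in $T$. Let $X^+$ consist of $X$ and the farther end of each deleted edge of $T$. Thus
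\begin{equation}\label{eq:count}
|X^+|\le|X|+B-(g-i).
\end{equation}
Let $F(X)$ be the total distance in $G(\gamma)$ from the vertices of $T$ to $X^+$. For a leg $\alpha$, let $d_\alpha(X)$ be the distance in $T$ from its head to $X$.

\begin{lemma}\label{lem:response}
There are integers $j_\alpha\in\{0,\dots,\rho\}$, one for each leg, with sum $\beta\rho+i$, such that every $X\in\X\cup\{\{0\}\}$ satisfies
\begin{equation}\label{eq:response}
F(X)-K\le\nu^2+\rho\bigl(\Phi_w(X)-\bar\Phi+\beta D\bigr)-\sum_\alpha j_\alpha d_\alpha(X)-\frac{i\rho}2-\Pi,
\end{equation}
where $\Pi=\frac12\sum_\alpha j_\alpha(\rho-j_\alpha)$.
\end{lemma}

\begin{proof}
Follow a shortest path in $T$ from a vertex $v$ to $X$. If it contains a deleted edge, it reaches a vertex of $X^+$ just before the first such edge. Hence $d_{G(\gamma)}(v,X^+)\le d_T(v,X)$, with strict inequality if the path contains a deleted edge. In particular, the skeleton contributes at most $\nu^2$ to $F(X)$.

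First let $j_\alpha$ be the number of deleted edges in leg $\alpha$. The leg has $\rho-j_\alpha$ vertices outside $X^+$. Counted from the head, the $r$-th of them is at distance at most $r+\delta$ from $X^+$, where $\delta\le d_\alpha(X)$ is the distance from the head to $X^+$ in $G(\gamma)$. Therefore
\begin{equation}\label{eq:legs}
F(X)\le\nu^2+\sum_\alpha(\rho-j_\alpha)\Bigl(d_\alpha(X)+\frac{\rho-j_\alpha+1}2\Bigr).
\end{equation}

If no skeleton edge is deleted, the $j_\alpha$ have the required sum. Suppose instead that $s$ skeleton edges are deleted, where $0<s<\nu$. Every skeleton edge lies on a shortest path from some head to $X$; for a spine edge, take the head at its farther end. So some head has $\delta\le d_\alpha(X)-1$. Its bunch retains at least
\[
\Omega\rho-B\ge(\Omega-\beta-2)\rho\ge2\nu\rho
\]
edges. Thus \eqref{eq:legs} holds with slack at least $2\nu\rho$, for every $X$. Raising one $j_\alpha<\rho$ by one lowers the right side by at most $d_\alpha(X)+\rho\le2\rho$. We can therefore make $s$ such increments, the same for all $X$, and \eqref{eq:legs} remains valid. The sum is now $\beta\rho+i$.

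Expanding the right side of \eqref{eq:legs} gives
\[
\nu^2+\rho\Phi_w(X)-\sum_\alpha j_\alpha d_\alpha(X)+(W-\beta)\kappa-\frac{i(\rho+1)}2-\Pi.
\]
Subtracting $K$ yields \eqref{eq:response}.
\end{proof}

The term $\Pi$ is the interdictor's loss from deleting legs only in part. It is what rules out leaving the cycle intact.

\begin{lemma}\label{lem:no}
If $\val(\gamma)\ge K$, then a balanced removal exists.
\end{lemma}

\begin{proof}
We begin with an estimate for $i>\rho$. Write $i=\rho+\xi$ with $0<\xi\le\rho/3$, and let $\psi(j)=j(\rho-j)$. For $0\le j,j'\le\rho$, the difference
\[
\psi(j)+\psi(j')-\psi\bigl((j+j')\bmod\rho\bigr)
\]
equals $2jj'$ if $j+j'\le\rho$, and $2(\rho-j)(\rho-j')$ otherwise. It is thus nonnegative. Since $\sum_\alpha j_\alpha\equiv\xi\pmod\rho$, we get $\Pi\ge\xi(\rho-\xi)/2$.

Lemma~\ref{lem:weights} gives $\Phi_w(\{0\})-\bar\Phi\le\Lambda+2\beta S$, and (H1) gives $d_\alpha(\{0\})\ge D-4S$. We insert these bounds and $\Lambda=\frac13\rho+\frac56D$ into \eqref{eq:response}. The lower order terms satisfy
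\[
\nu^2+2\beta S\rho+4S(\beta\rho+i)\le13\beta S\rho=\tfrac{13}{600}\rho D.
\]
As $\frac56+\frac{13}{600}<0.9$, we obtain
\begin{equation}\label{eq:one}
F(\{0\})-K\le\frac{\rho^2}3-\frac{i\rho}2-\frac{\xi(\rho-\xi)}2+0.9\rho D-iD.
\end{equation}
It remains to serve the cycle vertices. We distinguish three cases.

\begin{description}
\item[Case 1:] $i=g$, so the cycle is intact and $\xi=\rho/3$. The locator uses $\{0\}^+$, which has at most $p$ vertices by \eqref{eq:count}. Serving the cycle from $0$ costs at most $g^2/4=\frac49\rho^2$. By \eqref{eq:one},
\[
\val(\gamma)-K\le\Bigl(\frac49+\frac13-\frac23-\frac19\Bigr)\rho^2+\Bigl(0.9-\frac43\Bigr)\rho D<0,
\]
because the coefficient of $\rho^2$ is zero. This is a contradiction.

\item[Case 2:] $\rho<i<g$. What remains of the cycle consists of two paths starting at $0$ and $g-i-1$ detached paths, where paths of length zero are allowed. The locator uses $\{0\}^+$ and one end of each detached path. Each of these paths now has a facility at one end, so a path of length $l$ costs at most $l^2/2+l/2$.

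By \eqref{eq:count}, one more facility is available. Place it on a longest of these paths, of length $l_1$, at distance $\lceil2l_1/3\rceil$ from the occupied end. Writing $l_1=3m+r$ with $0\le r\le2$, this path now costs at most
\[
\frac{(2m+r)^2}4+\frac{m(m+1)}2=\frac{l_1^2}6+\frac{r^2}{12}+\frac m2\le\frac{l_1^2}6+\frac{l_1}2.
\]
Every other length $l$ satisfies $l^2/2\le l^2/6+l_1l/3$. The lengths sum to $i$, so the cycle vertices cost at most $i^2/6+i/2$ in total. Adding this to \eqref{eq:one} and substituting $i=\rho+\xi$ in the quadratic terms gives
\[
\val(\gamma)-K\le-\tfrac23\xi(\rho-\xi)+0.9\rho D-i\bigl(D-\tfrac12\bigr)<0.
\]
This is again a contradiction.

\item[Case 3:] $i\le\rho$. For $X\in\X$, the locator uses $X^+$ and one end of each of the $g-i-1$ detached paths of the cycle. By \eqref{eq:count}, these are at most $p$ facilities. Vertex $0$ is within distance $2S$ of $X^+$, so
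\begin{equation}\label{eq:two}
K\le\val(\gamma)\le F(X)+2Si+\frac{i(i+1)}2.
\end{equation}
Let $j_{\mathrm{out}}$ be the sum of the $j_\alpha$ over the legs at positions outside $R$. By (H2), the average of $\sum_\alpha j_\alpha d_\alpha(X)$ over $\X$ is at least $(\beta\rho+i)D+j_{\mathrm{out}}$. Averaging \eqref{eq:response} and \eqref{eq:two} over $\X$ therefore gives
\[
i(D-2S-1)+\frac{i(\rho-i+1)}2+\Pi+j_{\mathrm{out}}\ \le\ \nu^2\ <\ \frac{\rho-1}2.
\]
All four terms on the left are nonnegative. If $i\ge1$, the second is at least $\rho/2$. Hence $i=0$. If $0<j_\alpha<\rho$ for some leg, then $\Pi\ge(\rho-1)/2$. Hence each $j_\alpha$ is $0$ or $\rho$, and this forces $j_{\mathrm{out}}=0$.

Let $y(t)$ be the number of legs at $t$ with $j_\alpha=\rho$. We have shown that $y$ is a removal. For each $X\in\X$, inequalities \eqref{eq:response} and \eqref{eq:two} now give
\[
0\le\nu^2+\rho\bigl(\Phi_{w-y}(X)-\bar\Phi+\beta D\bigr).
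\]
The expression in parentheses is an integer, and $\nu^2<\rho$, so it is nonnegative. Its average over $\X$ is zero. It therefore vanishes for every $X\in\X$, and $y$ is balanced by \eqref{eq:balanced}.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph $G$ is unicyclic and has polynomial size, and $p=B+1$. By Lemmas~\ref{lem:encode}, \ref{lem:yes} and~\ref{lem:no}, a strategy of value at least $K$ exists if and only if the instance of \textsc{3-Partition} has a solution. Membership in $\NP$ is Observation~\ref{obs:np}.
\end{proof}

\begin{remark}
For an intact cycle of length $\rho+\xi$, the quadratic terms in Case~1 would sum to $\frac34(\xi-\rho/3)^2$. The choice $g=4\rho/3$ makes them vanish, so the smaller term of order $\rho D$ decides in favor of opening the cycle.
\end{remark}

\section{Interdicting a tree}\label{sec:tree}

The only purpose of the cycle is to supply a spare facility. If the locator is given this facility directly, the cycle can be left out.

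\begin{theorem}\label{thm:tree}
Unit $p$-median location interdiction with $p=B+2$, where $B$ is part of the input, is $\NP$-complete on trees.
\end{theorem}

\begin{proof}
Take the tree $T$ of Section~\ref{sec:cycle} with budget $\beta\rho$, with $\beta\rho+2$ facilities, and with the same $K$. Strategies for this instance correspond to the strategies on $G$ that delete all $g$ cycle edges. Corresponding strategies have equal value, because the $g-1$ isolated cycle vertices take up exactly the $g-1$ additional facilities. Lemmas~\ref{lem:encode}, \ref{lem:yes} and~\ref{lem:no} give hardness, and Observation~\ref{obs:np} gives membership in $\NP$.
\end{proof}

\begin{corollary}
Unless $\mathsf P=\NP$, the maximization problems in Theorems~\ref{thm:main} and~\ref{thm:tree} have no fully polynomial time approximation scheme.
\end{corollary}

\begin{proof}
Since $p\ge B+1$, every component can receive a facility. All values are thus integers below $n^2$. A strategy within a factor $1-n^{-2}$ of the optimum is optimal, and its value can be computed as in Observation~\ref{obs:np}.
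\end{proof}

To confirm that neither the cycle nor the spare facility can be dropped from these theorems, we record a routine dynamic program.

\begin{observation}\label{obs:dp}
Unit $p$-median location interdiction with $p=B+1$ is solvable in polynomial time on trees.
\end{observation}

\begin{proof}
After $B$ deletions, each component receives exactly one facility. A component with $m$ vertices costs $\sum_e\min\{s_e,m-s_e\}$, where $s_e$ is the number of its vertices on one side of its edge $e$. Indeed, each term is a lower bound on the number of vertices served across $e$, and a centroid attains all these bounds (cf.\ \cite{Goldman}).

Root the tree. Let $H_v(j,s,m)$ be the largest total contribution of the edges below $v$, given that $j$ of them are deleted, that $s$ vertices of the subtree stay connected to $v$, and that the component of $v$ is charged as having $m$ vertices. Start from $H_v(0,1,m)=0$, with all other entries $-\infty$, and add the children $u$ of $v$ one at a time.

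Keeping the edge $uv$ increases $(j,s)$ by some $(j',s')$ and adds $H_u(j',s',m)+\min\{s',m-s'\}$. Deleting it increases $j$ by $j'+1$ and adds $\max_{m'}H_u(j',m',m')$. Each entry retains its largest value. The optimum is $\max_mH_{\mathrm{root}}(B,m,m)$, and all indices are at most $n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

With unit lengths, unit interdiction costs and a variable budget, median interdiction is polynomial on trees with $p=B+1$. One more edge or one more facility makes it $\NP$-complete. Unless $\mathsf P=\NP$, the exact algorithms of \cite{LHSSR} can therefore be carried over to arbitrary budgets on trees, but not one step further in either of these two directions.

Our reduction uses a long cycle and vertices of large degree. It leaves open whether the problem with $p=B+1$ is easier on unicyclic graphs of bounded cycle length or bounded degree. Our graphs also have many leaves, so the narrower class of two-terminal series-parallel graphs is not covered.

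\begin{thebibliography}{99}
\bibitem{AZ} M.~Aigner and G.~M.~Ziegler. Cotangent and the Herglotz trick. In \emph{Proofs from THE BOOK}. Springer.

\bibitem{BTV} C.~Bazgan, S.~Toubaline and D.~Vanderpooten. Complexity of determining the most vital elements for the $p$-median and $p$-center location problems. \emph{Journal of Combinatorial Optimization} 25, 2013.

\bibitem{dB} N.~G.~de Bruijn. A combinatorial problem. \emph{Proc.\ Koninklijke Nederlandse Akademie van Wetenschappen} 49, 1946.

\bibitem{Fr} N.~Fr\"ohlich. PhD thesis on facility location and network interdiction, TU Kaiserslautern, 2021. Cited after \cite{LHSSR}.

\bibitem{FR} N.~Fr\"ohlich and S.~Ruzika. Interdicting facilities in tree networks. \emph{TOP} 30, 2022.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Goldman} A.~J.~Goldman. Optimal center location in simple networks. \emph{Transportation Science} 5, 1971.

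\bibitem{KH} O.~Kariv and S.~L.~Hakimi. An algorithmic approach to network location problems. II: The $p$-medians. \emph{SIAM Journal on Applied Mathematics} 37, 1979.

\bibitem{Leiss} L.~Lei\ss. \emph{Parametric and Interdiction Variants of Center and Median Problems on Networks}. PhD thesis, RPTU Kaiserslautern-Landau, 2025.

\bibitem{LHSSR} L.~Lei\ss, T.~Heller, L.~Sch\"afer, M.~Streicher and S.~Ruzika. $p$-median location interdiction on trees. arXiv:2301.13723, 2023.

\bibitem{Tamir} A.~Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. \emph{Operations Research Letters} 19, 1996.
\end{thebibliography}

\end{document}
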